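\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Ukkonen Revisited:\\The I/O Complexity of Online Suffix Tree Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The I/O Complexity of Online Suffix Tree Construction}
\institute{}
\maketitle

\begin{abstract}
Practical suffix tree builders for large texts, such as ERA, avoid the classical incremental algorithms, which spend about one random access per character. We determine how much of this cost is inherent. With a suitable randomized placement of the nodes, Ukkonen's algorithm builds the suffix tree and the suffix links of any text of length $N$ over an alphabet of size $\sigma$ online with $O(N/\log_\sigma(\sigma B))$ expected I/Os. Here a block has $B$ words and the memory holds $\Omega(\lg B)$ blocks. Space and expected time stay linear. For $B\ge\lg^2N$ the same I/O bound is reached cache-obliviously, in $O(N\lg\lg N)$ expected time.

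For $B\ge\lg N$ we prove a matching lower bound, with no indivisibility assumption. It covers every algorithm that reports the length of the longest repeated suffix, or the depth at which each new leaf is attached. Let $\Gamma$ be $\sigma$ times the number of bits in a block, assume $\Gamma\le N^{1/10}$, and fix $\varepsilon>0$. The bound holds on uniformly random text, with a memory of up to $N/(\Gamma^{\varepsilon}\lg^2N)$ words, and even if the output may lag by up to $N/(\Gamma^{1+\varepsilon}\lg N)$ characters.
\end{abstract}

\section{Introduction}

The suffix tree is the basic index for substring search, for finding repeats and for comparing sequences. Its classical constructions, due to Weiner \cite{Weiner}, McCreight \cite{McCreight} and Ukkonen \cite{Ukkonen}, insert one suffix at a time and run in linear time. Ukkonen's algorithm is \emph{online}: after each character it holds the tree of the text read so far, and it knows the longest suffix of that text which has occurred before. Online indexing is still studied actively in the RAM model \cite{KopplKucherov,KucherovNekrich}.

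In external memory \cite{AV}, with text length $N$, memory size $M$ and block size $B$, the tree can be built offline with $O(Sort(N))=O(\frac NB\log_{M/B}\frac NB)$ I/Os \cite{FFM}. Online, the best bound known to us is $O(N)$, obtained by running a RAM algorithm unchanged. The String B-tree \cite{FG} and the layout of Ko and Aluru \cite{KoAluru} search efficiently, but pay $O(\log_BN)$ I/Os per inserted character. The static cache-oblivious tries of \cite{BF} serve searches from the root. Layouts that also favour suffix links have been studied experimentally \cite{BH}.

Engineered algorithms avoid the problem. ERA \cite{ERA} groups the suffixes by their prefixes and builds each subtree by scanning the whole text. Jekovec and Brodnik \cite{JB} analysed it on uniformly random text and compared the result with the sorting bound. They point out that random text is the best case for ERA, and that a long repeat, as in a concatenation of genomes, makes it quadratic. Incremental algorithms have no difficulty with repeats. This raises the question whether their poor locality can be repaired, at least on random text or when the characters are handled in large batches.

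We answer this question with three results. Throughout, $\sigma$ is the alphabet size.

Firstly, a factor of $\log_\sigma B$ can be saved on every text by changing how the tree is stored. If $M=\Omega(B\lg B)$, Ukkonen's algorithm can be run with $O(N/\log_\sigma(\sigma B))$ expected I/Os, in linear space and linear expected time (Theorem~\ref{thm:upper}a). The same saving applies to matching statistics queries \cite{CL} at any moment of the construction.

Secondly, the placement need not depend on $B$ or $M$. One algorithm attains the bound for all $B\ge\lg^2N$ and $M=\Omega(B\lg B)$, in $O(N\lg\lg N)$ expected time (Theorem~\ref{thm:upper}b).

Thirdly, for $B\ge\lg N$ no further saving is possible for an algorithm that reports repeat lengths or the depths at which new leaves are attached (Theorem~\ref{thm:lower}). This holds under the size restrictions given in the abstract, whatever encoding is used on the disk. The hard input is uniformly random text. For a constant alphabet, batches of up to $N/(B^{1+\varepsilon}\operatorname{polylog}N)$ characters do not help.

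Our placement uses minimizers \cite{SWA,Roberts}, applied to substrings that are almost as long as the string of the node. Treating periodic strings separately follows the idea of synchronizing sets \cite{KK}, and the multi-scale addresses are in the spirit of locality-preserving hashing \cite{IMRV}. The lower bound belongs to the family of richness and cell sampling arguments \cite{MNSW,PTW}. Its closest ancestor is P\u{a}tra\c{s}cu's bound for reachability in butterfly graphs \cite{Patrascu}, which also treats a large batch of queries at once. Overlapping windows of the text play the role of his paths.

Section~\ref{sec:background} fixes the notation and the model and recalls Ukkonen's algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound. Section~\ref{sec:discussion} discusses their consequences and limits.

\section{Background}\label{sec:background}

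\subsection{Suffix tree}

The text is $S[0..N)$ over $\Sigma=\{0,\dots,\sigma-1\}$, where $2\le\sigma\le N$. The suffix tree of a prefix $S[0..i)$ is the compacted trie of its suffixes. A suffix that also occurs earlier ends inside the tree and has no leaf. By a \emph{node} we mean the root or a branching node, and we identify it with the string that it spells. The \emph{suffix link} of a node $cw$, where $c\in\Sigma$, points to the node $w$. We write $(v,c)$ for the edge that leaves $v$ with first character $c$.

Let $\ell_i$ be the length of the longest suffix of $S[0..i)$ that also ends at an earlier position. The \emph{matching statistics} of a query $Q$ give, for every prefix of $Q$, the length of its longest suffix that occurs in the text.

\subsection{Model of computation}

A word has $\Theta(\lg N)$ bits, and at least $\lg N$. The memory holds $M$ words. An I/O moves one block of $B$ words between the memory and the disk, where $2\le B\le N$, and a disk address fits in a block. Time counts word operations. A \emph{cache-oblivious} algorithm does not know $B$ and $M$ and is analysed under optimal block replacement \cite{FLPR}.

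The length $N$ is known in advance. Characters arrive one at a time. Receiving a character and emitting a number cost no I/O. An algorithm is \emph{online with delay} $\Delta\ge0$ if it does at least one of the following.
\begin{itemize}
\item[(R)] For every $i$, it emits $\ell_i$ after receiving $S[i-1]$ and before receiving $S[i+\Delta]$.
\item[(T)] It brings the suffix tree up to date at least once in every $\Delta+1$ characters. At each update it emits, for every new leaf, the start of its suffix and the string depth of its parent.
\end{itemize}
Since emitting is free, (T) only asks that the algorithm know these two numbers.

\subsection{Ukkonen's algorithm}

After $i$ characters the algorithm holds positions $s\le e\le i$ and the node $v=S[s..e)$, where $S[s..i)$ is the longest repeated suffix. Initially $s=e=i=0$ and $v$ is the root. Edges to leaves have length $\infty$.

We add \emph{witnesses} to the usual formulation. The witness of an edge $(v,c)$ is the position of the last character of some occurrence of $vc$. Whenever $s<i$, the algorithm also holds a position $q<i$ such that $S[s..i)$ is a suffix of $S[0..q)$.

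\medskip
\noindent\textbf{Algorithm 1:} Append$(c)$
\begin{tabbing}
00\quad\=\quad\=\quad\=\kill
1\>$S[i]\leftarrow c$; $last\leftarrow none$\\
2\>\textbf{loop}\\
3\>\>\textbf{while} $e<i$ and the edge $(v,S[e])$ has length at most $i-e$:\\
\>\>\>add its length to $e$ and move $v$ to its lower end\\
4\>\>\textbf{if} $e=i$:\\
5\>\>\>\textbf{if} $last\ne none$: $link(last)\leftarrow v$; $last\leftarrow none$\\
6\>\>\>\textbf{if} $(v,c)$ exists: $q\leftarrow witness(v,c)$; $q\leftarrow q+1$; \textbf{break}\\
7\>\>\>add a leaf edge $(v,c)$ with witness $i$\\
8\>\>\textbf{else}:\\
9\>\>\>\textbf{if} $S[q]=c$: $q\leftarrow q+1$; \textbf{break}\\
10\>\>\>split $(v,S[e])$ at a new node $v'=S[s..i)$; give $(v',S[q])$ witness $q$\\
11\>\>\>add a leaf edge $(v',c)$ with witness $i$\\
12\>\>\>\textbf{if} $last\ne none$: $link(last)\leftarrow v'$\\
13\>\>\>$last\leftarrow v'$\\
14\>\>\textbf{if} $s=i$: $s\leftarrow i+1$; $e\leftarrow i+1$; \textbf{break}\\
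15\>\>$s\leftarrow s+1$; \textbf{if} $v$ is the root: $e\leftarrow s$, \textbf{else}: $v\leftarrow link(v)$\\
16\>$i\leftarrow i+1$; emit $\ell_i=i-s$
\end{tabbing}

The only test that differs from \cite{Ukkonen} is in line 9, which reads $S[q]$ in place of the next character of the edge. The two are equal. Indeed, $S[s..i)S[q]$ is a substring of $S[0..i)$, so it is spelled in the tree, and inside an edge there is only one continuation. Lines 9 and 15 clearly preserve the invariant on $q$. So does line 6: the edges created in the current call leave deeper nodes, so the witness read there is less than $i$. A new leaf belongs to the suffix starting at $s$ and its parent has depth $i-s$. Hence the algorithm can do both (R) and (T) with $\Delta=0$.

A \emph{step} is one iteration of line 3, or the remainder of one iteration of the main loop, together with line 16 if the loop ends. Each step increases one of $s,e,i$, and none of them ever decreases. There are thus at most $3N$ steps.

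\section{Upper Bound}\label{sec:upper}

In this section the text and the queries are arbitrary, but independent of the random choices of the algorithm.

\begin{assumption}\label{as:memory}
$M\ge c_0B\lg B$ for a sufficiently large constant $c_0$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:memory}, Algorithm 1 has always correct randomized implementations that use $O(N)$ words and, in expectation, a total of
\[O\left(\frac{N}{\log_\sigma(\sigma B)}\right)\]
I/Os:
\begin{itemize}
\item[(a)] one that knows $B$ and takes $O(N)$ expected time;
\item[(b)] a cache-oblivious one that takes $O(N\lg\lg N)$ expected time, and whose I/O bounds hold whenever $B\ge\lg^2N$.
\end{itemize}
In both, the matching statistics of a query of length $m$ against the current text take $O(1+m/\log_\sigma(\sigma B))$ expected I/Os.
\end{theorem}

The nodes visited by Algorithm 1 are windows of the text whose two ends move to the right. We therefore look for a partition of all strings into small classes such that a window meets only a few classes while its ends move by $k$ positions.

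\subsection{Labelling the strings}

We use Karp--Rabin fingerprints \cite{KR}, $\varphi(z)=\sum_jz[j]\xi^j\bmod P$, where $P=\Theta(N^6)$ is a prime and $\xi\ne0$ is random. With each text position $a$ we store $\varphi(S[0..a))$ and $\xi^{-a}$. The fingerprint of a substring then follows in constant time from the data at its two ends. The \emph{name} of $z$ is the pair $(|z|,\varphi(z))$.

With probability $1-O(N^{-2})$, distinct strings among the substrings of $S$ and the strings $0^L$, $L\le N$, have distinct names. We condition on this event. Names only decide where a record is stored, so a collision never causes an error. It raises the expected cost of a step to at most $O(\lg N)$, which is negligible at this probability.

All hash functions below are independent random polynomials of degree 4 over a prime field of size $N^{O(1)}$ that contains all keys. They are 5-wise independent. Reducing their values to a range of size $O(N)$ changes each point probability by a factor $1\pm o(1)$, which we suppress. One such function, unreduced and applied to names, gives each string a \emph{priority}.

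Fix $k\ge1$. For a string $w$ let
\[L(w)=k\cdot\max(0,\lfloor|w|/k\rfloor-1).\]
The \emph{candidates} of $w$ are its substrings of length $L(w)$, one for each offset. We have $|w|-L(w)<2k$, and if $L(w)>0$ there are at least $k+1$ candidates. Call $w$ \emph{degenerate} if $L(w)=0$ or two of its candidates are equal. The \emph{label} $\lambda_k(w)$ is $0^{L(w)}$ if $w$ is degenerate. Otherwise it is the leftmost candidate of least priority.

\begin{lemma}\label{lem:label}
(a) Every string is the label of at most $\sigma^{5k}$ strings.

(b) Let $X$ be a string and let $I,I'$ be intervals of $O(k)$ positions. Consider those strings $X[a..a')$, with $a\in I$ and $a'\in I'$, that occur in $S$. The expected number of their distinct labels is $O(1)$.
\end{lemma}

\begin{proof}
(a) Fix a label of length $L$. There are fewer than $\sigma^{2k}$ strings of length less than $2k$, which settles the case $L=0$. Let $L>0$. A non-degenerate $w$ is determined by the offset of its label and by its other $|w|-L<2k$ characters. This gives at most $2k\sigma^{2k}$ strings. If the candidates at offsets $a<a'$ are equal, then $w[a'..a'+L)$ can be recovered by copying from offset $a$, left to right. So a degenerate $w$ is determined by $a$, $a'$ and its other $|w|-L$ characters. This gives at most $4k^2\sigma^{2k}$ strings. Finally, $6k^2\le2^{3k}\le\sigma^{3k}$.

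(b) The lengths of the strings lie in a range of size $O(k)$. So $L$ takes $O(1)$ values, and the degenerate strings have $O(1)$ labels. For each $L$, the candidates start at $O(k)$ positions of $X$.

Suppose that $z=X[a..a+L)$ is chosen as the label of a non-degenerate string. That string has at least $k+1$ candidates, so $r=\lceil k/2\rceil$ of them start immediately to the left of $a$, or $r$ of them immediately to the right. These $r$ strings and $z$ are distinct substrings of $S$, and none has a smaller priority than $z$. It suffices to show that this has probability $O(1/r)$ for fixed $a$, $L$ and side.

Condition on the priority of $z$, and let $\theta$ be the fraction of field elements below it. The number $Y$ of the $r$ strings with smaller priority is a sum of 4-wise independent indicators and has mean $r\theta$. For $r\theta\ge1$ the fourth moment gives
\[\Pr[Y=0]\le\frac{r\theta+3(r\theta)^2}{(r\theta)^4}\le\frac{4}{(r\theta)^2}.\]
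The field has more than $r$ elements, so the average of $\min(1,4/(r\theta)^2)$ over the priority of $z$ is $O(1/r)$. This is the usual estimate for min-wise hashing \cite{Indyk}. \qed
\end{proof}

\subsection{Storing the tree}\label{sec:aware}

A node owns one \emph{record} for its suffix link and one for each outgoing edge. The key of a record consists of the serial number of the node and either a character or a link marker. An edge record holds the length of the edge, the text offset of its label, its witness and its lower end. Splitting an edge therefore does not access the node below it. There are at most $3N$ records of $O(1)$ words each. Neither their keys nor the order in which they are accessed depends on the random choices.

The records are kept in an array of $R$ \emph{pages} of capacity $\beta$, where $R$ is a power of two and $12N/\beta\le R<24N/\beta$. A page is a hash table of $O(\beta)$ consecutive words. Every possible key $\alpha$ of a node is assigned a page $page(\alpha)$. If that page is full when the record is created, the record goes to a global overflow hash table of $O(N)$ words. This table is consulted only when the page is full. Records never move.

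The next lemma is stated in the form needed for both placements. The symbol $\oplus$ denotes bitwise exclusive or.

\begin{lemma}\label{lem:load}
Let the keys be partitioned into groups, and let
\[page(\alpha)=o(\alpha)\oplus g(group(\alpha)),\]
where the offsets $o(\alpha)\in[0,R)$ may be random and $g$ is a hash function with range $[0,R)$ independent of them. Suppose that for every key, the expected number of keys with the same group and offset is at most $2\sqrt\beta$. Then, for every $\alpha$, the probability that $page(\alpha)$ becomes full is $O(1/\sqrt\beta)$.
\end{lemma}

\begin{proof}
By Markov's inequality, the group of $\alpha$ sends $\beta/4$ or more records to this page with probability at most $8/\sqrt\beta$.

Condition on the offsets and on $g(group(\alpha))$. Let $Y_G$ be the number of records sent to the page by another group $G$. The $Y_G$ are pairwise independent, and their sum has mean at most $3N/R\le\beta/4$. Its variance is at most $\sum_G\mathrm E[Y_G^2]\le F/R$, where $F$ counts the ordered pairs of records with the same group and offset. By Chebyshev's inequality, the sum reaches $3\beta/4$ with probability at most $4F/(R\beta^2)$. Since $\mathrm E[F]\le6N\sqrt\beta$, the average of this bound is at most $2/\sqrt\beta$. \qed
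\end{proof}

We now prove Theorem~\ref{thm:upper}a. Let $k=\lfloor(\log_\sigma B)/14\rfloor$. If $k=0$, the claimed bounds are linear and ordinary hashing achieves them. Otherwise $k=\Theta(\log_\sigma(\sigma B))$. Put $\beta=B$, and assign all keys of a node $w$ to the page $g(\text{name of }\lambda_k(w))$. A group then has at most $(\sigma+1)\sigma^{5k}\le\sqrt B$ keys, so Lemma~\ref{lem:load} applies with zero offsets. A pointer to a node includes its page number, so a label is computed only when a node is created.

\paragraph{Access to the text.}
Line 9 still reads $S[q]$, and $q$ may jump in every call. Let $\kappa=\lceil\log_\sigma N\rceil\ge k$ and choose $\rho\in[0,\kappa)$ uniformly. Cut the text into \emph{chunks} before the positions congruent to $\rho$ modulo $\kappa$. A packed chunk takes $O(1)$ words. The chunk still being received is \emph{open} and is kept in memory. The completed chunks are stored in an array.

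Each edge record carries a copy of the chunk that contains its witness, and a buffer holds the chunk that contains $q$. Line 6 fills the buffer from the record, and line 10 fills the new record from the buffer. The array of chunks is thus read only when an increment of $q$ crosses a cut. A call makes at most one increment, and the values of $q$ do not depend on $\rho$. So the expected number of these reads is at most $N/\kappa$.

A position in the open chunk is always read from memory. We list the records created with such a witness, in order of creation. When the chunk is completed, we go through the list and write the full chunk into these records, and into the buffer if needed. We call this a \emph{replay}.

\paragraph{Time complexity.}
A \emph{$k$-epoch} is a maximal sequence of steps that begin with the same values of $\lfloor s/k\rfloor$, $\lfloor e/k\rfloor$ and $\lfloor i/k\rfloor$. There are $O(N/k)$ epochs, each of $O(k)$ steps.

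The nodes $S[s..i)$ created in one epoch have $O(1)$ values of $L$. For each of these, the candidates start in the interval $[s,i-L]$, whose ends move only to the right and stay within $O(k)$ positions. A monotone queue maintains the least priority in the interval, and a hash table of names detects equal candidates. This takes $O(k)$ expected time per epoch. All other work takes $O(1)$ expected time per step, so the total is $O(N)$.

\paragraph{I/O complexity.}
A step accesses only records of the nodes $S[s..e)$, $S[s..i)$ and $S[s-1..i)$. Apply Lemma~\ref{lem:label}b once with the range of $e$ and once with the range of $i$ as $I'$. It follows that an epoch touches $O(1)$ pages in expectation. It touches $O(k)=O(\lg B)$ pages in the worst case, so by Assumption~\ref{as:memory} they can all stay in memory until the epoch ends. The characters and fingerprints that the epoch needs near $s$, $e$ and $i$ occupy $O(1)$ blocks.

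As $\kappa\ge k$, at most one replay interrupts an epoch, and the records created in an epoch belong to at most two replays. Within a replay they are consecutive. Replays thus increase the number of page loads by a constant factor.

By Lemma~\ref{lem:load}, the overflow table is consulted $O(N/\sqrt\beta)$ times in expectation, each time with $O(1)$ expected I/Os. Initializing the tables takes $O(N/B)$ I/Os. The expected total is
\begin{equation}\label{eq:upper}
O\left(\frac Nk+\frac N\kappa+\frac N{\sqrt\beta}+\frac NB\right)=O\left(\frac Nk\right).
\end{equation}

\paragraph{Queries.}
Matching statistics are computed by the same walk \cite{CL}. Now $s,e,i$ are positions in $Q$, while $q$ is still a position in $S$, and lines 5, 7 and 10--13 are omitted.

One case is new: in line 9, $q$ may equal the current text length $n$. The matched string is then a suffix of the text. If it is longer than $\ell_n$, it has no continuation and the test fails. Otherwise we replace $q$ and its buffer by those held by the construction, and make the test as usual.

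The walk has $O(1+m/k)$ epochs, and Lemma~\ref{lem:label}b applies with $X=Q$. The count above gives $O(1+m/k)$ expected I/Os. This proves Theorem~\ref{thm:upper}a.

\subsection{Cache-oblivious placement}

For Theorem~\ref{thm:upper}b only the assignment of pages changes. Define nested labels by
\[\mu_0=\lambda_1,\qquad\mu_j(w)=\lambda_{2^j}(\mu_{j-1}(w)).\]
A \emph{$j$-class} consists of all keys whose nodes have a given value of $\mu_j$. By Lemma~\ref{lem:label}a its size is at most
\[(\sigma+1)\sigma^{5(2^{j+1}-1)}\le n_j:=\sigma^{10\cdot2^j}.\]
A $(-1)$-class is a single key, and $n_{-1}=1$. Every $j$-class lies within one $(j+1)$-class.

\begin{lemma}\label{lem:nested}
Lemma~\ref{lem:label}b holds with $k=2^j$ and with $\mu_j$ in place of $\lambda_k$.
\end{lemma}

\begin{proof}
Let $j\ge1$. The label of a string of zeros is again a string of zeros. By induction, $\mu_{j-1}(w)$ is a substring of $w$ or a string of zeros, and it is shorter than $w$ by less than $2k$. In the first case it is one of the strings considered in Lemma~\ref{lem:label}b once $I$ and $I'$ are widened by $2k$. In the second case $\mu_j(w)=0^L$ for one of $O(1)$ values of $L$. \qed
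\end{proof}

Put $\beta=\lceil\lg^2N\rceil$, and let $j_0\ge-1$ be the largest index with $n_{j_0}\le\sqrt\beta$. Let $r_{j_0}=1$. For $j>j_0$, let $r_j$ be the minimum of $R$ and the least power of two that is at least $n_j^2$. Let $H>j_0$ be the first index with $r_H=R$. Then $2^H=O(\lg N)$. With hash functions $g_j$ of range $[0,r_j)$, set
\[page(\alpha)=\bigoplus_{j=j_0+1}^{H}g_j\bigl(\text{the $(j-1)$-class of }\alpha\bigr).\]
A class is represented here by the name of its label, or by its single key. A pointer to a node includes the exclusive or of the terms with $j\ge1$. These depend only on the node, so the page of any of its keys follows in constant time.

To apply Lemma~\ref{lem:load}, take the $(H-1)$-classes as groups and the exclusive or of the terms with $j<H$ as the offset. Let $j_0<j<H$. Two keys in the same $j$-class but in different $(j-1)$-classes have equal offsets with probability $1/r_j$. So the expected number of keys that share group and offset with a given key is at most
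\[n_{j_0}+\sum_{j_0<j<H}\frac{n_j}{r_j}\le\sqrt\beta+\sum_{j\ge0}\frac1{n_j}\le2\sqrt\beta.\]
Hence an access meets a full page with probability $O(1/\lg N)$.

\paragraph{Time complexity.}
If $H=0$, no labels are needed. Otherwise we represent a label by its position in $S$, or as a string of zeros. One evaluation of $\lambda_{2^j}$ then takes $O(2^j)$ expected time. During each $2^{H-1}$-epoch we remember, for every level and every label met at that level, the exclusive or of the terms that the label determines. This table has $O(\lg N\lg\lg N)$ words. For a new node we compute $\mu_0,\mu_1,\dots$ until we meet a remembered label or reach $\mu_{H-1}$.

Thus $\lambda_{2^{j+1}}$ is evaluated at most once per $2^j$-epoch and value of $\mu_j$. By Lemma~\ref{lem:nested} these are $O(N/2^j)$ evaluations in expectation. Each level costs $O(N)$ expected time, and there are $O(\lg\lg N)$ levels.

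\paragraph{I/O complexity.}
Let $B\ge\beta$. The remembered labels and the fingerprints within $O(\lg N)$ positions of $s$ and $i$ occupy $O(1)$ blocks.

Let $j\in[j_0,H)$ be the largest index with $r_j\beta\le B$. We have $B\le r_{j+1}\beta$: by maximality if $j+1<H$, and from $B\le N\le R\beta$ otherwise. Since $r_{j+1}<2n_{j+1}^2$ and $\beta<n_{j+1}^2$, it follows that $\log_\sigma(\sigma B)=O(2^j)$.

If $j=-1$, the claimed bounds are linear, and every step does take $O(1)$ expected I/Os. Otherwise put $k=2^j$. Then $n_j\le B\le N$, so $k\le\lg B$ and $k\le\kappa$. The keys of a $j$-class agree in all terms with index above $j$. Their pages therefore lie in a range of $r_j$ consecutive pages, which is $O(1)$ blocks.

The count of Section~\ref{sec:aware} now applies to $k$-epochs, with $j$-classes in place of pages and Lemma~\ref{lem:nested} in place of Lemma~\ref{lem:label}b. Optimal replacement does at least as well as the strategy used there. As $\sqrt\beta\ge\lg N\ge k$, we obtain (\ref{eq:upper}) and the query bound again. This proves Theorem~\ref{thm:upper}b.

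\section{Lower Bound}\label{sec:lower}

Let $b\ge\lg N$ be the number of bits in a block, and let $\Gamma=\sigma b$. Fix a constant $0<\varepsilon\le1$, and let $N$ be sufficiently large. Computation and access to random bits are free. The disk is initially blank, and the algorithm may write anything to it.

\begin{assumption}\label{as:random}
The characters of the text are independent and uniform in $\Sigma$.
\end{assumption}

\begin{assumption}\label{as:sizes}
$\Gamma\le N^{1/10}$ and $M\le N/(\Gamma^\varepsilon\lg^2N)$.
\end{assumption}

\begin{theorem}\label{thm:lower}
Let $\Delta\le N/(\Gamma^{1+\varepsilon}\lg N)$. Under Assumptions~\ref{as:random} and~\ref{as:sizes}, every randomized algorithm that is online with delay $\Delta$, and whose whole output is correct with probability at least $2/3$, makes $\Omega(N/\log_\sigma\Gamma)$ I/Os in expectation.
\end{theorem}

If $B\ge\lg N$, then $b=O(B^2)$ and $\log_\sigma\Gamma=\Theta(\log_\sigma(\sigma B))$. The bound then matches Theorem~\ref{thm:upper}.

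While it processes a segment of the text, the algorithm certifies that many short strings are absent from the earlier text. If it accesses few blocks, then one set of blocks serves very many different segments. We show that together these segments certify more absences than the blocks can describe.

\subsection{Certifying absent substrings}

Let $u=\Gamma^{\varepsilon/4}$ and $\Lambda=N/(u^2\lg N)$. Both tend to infinity with $N$. Let $K$ be the least integer with $\sigma^K\ge100N$. Let $\nu=\sigma^{K-h}$ be the largest power of $\sigma$ not exceeding $\Lambda/b$, which defines $h$, and let $d=\lfloor\nu/1000\rfloor$. We have $\nu>\Lambda/\Gamma$, $\sigma^K<100\sigma N$, $\sigma\lg N\le\Gamma$ and $u^2\le\sqrt\Gamma$. For large $N$ it follows that
\begin{equation}\label{eq:parameters}
\begin{gathered}
1\le h<K\le2\log_\sigma N,\qquad\sigma^h\le\Gamma^3,\qquad bd\le\Lambda/1000,\\
d\ge\frac{\nu}{2000}\ge\max\left(\frac N{\Gamma^3},\ \frac N{\Gamma^{1+\varepsilon}\lg N}\right).
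\end{gathered}
\end{equation}

Let $x$ and $y$ be independent uniformly random strings of fixed lengths, with $|x|\ge K+dh$ and $N/2\le|y|\le N$. For $1\le j\le d$, the \emph{window} $W_j$ is the substring of $x$ of length $K$ that starts at position $(j-1)h$. Its \emph{context} $V_j$ is its prefix of length $K-h$. The last $h$ characters of $W_j$ are independent of $V_j$ and of all earlier windows. We also use that in a uniformly random string, two substrings of length $t$ at different positions are equal with probability $\sigma^{-t}$, even if they overlap.

Fix a constant $c\ge1$ and put $\delta=\varepsilon/(128(c+4))$. A \emph{scheme} consists of two parts. The first is an arbitrary map from $y$ to a memory state of $\lfloor\Lambda/1000\rfloor$ bits and a disk of $\lfloor N\Gamma^c\rfloor$ blocks. The second is a deterministic procedure, with unlimited private memory, that receives $x$ and the state and accesses blocks adaptively. The scheme \emph{succeeds} on $(x,y)$ if it accesses at most $\delta d$ blocks and outputs a set $J$ of at least $d/2$ indices such that no $W_j$ with $j\in J$ occurs in $y$.

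\begin{lemma}\label{lem:scheme}
Every scheme succeeds with probability less than $0.55$.
\end{lemma}

\begin{proof}
Suppose otherwise. Call $x$ \emph{spread} if at most $d/8$ indices have the same context as an earlier index. The expected number of such indices is at most $d^2/\nu\le d/1000$, so $x$ is spread with probability at least $0.992$. Let $G_y$ be the set of spread $x$ for which the scheme succeeds on $(x,y)$. Then $\Pr[x\in G_y]\ge1/2$. Hence at least a third of all $y$ satisfy $\Pr_x[G_y]\ge1/4$.

\emph{Step 1: most strings $x$ have many windows outside a given small set.}
Let $Z\subseteq\Sigma^K$ with $|Z|<\sigma^K/u^2$. Call a context \emph{heavy} if more than $\sigma^h/u$ of its $\sigma^h$ extensions lie in $Z$, and \emph{light} otherwise. There are fewer than $\nu/u\le d/8$ heavy contexts.

Let $E_Z$ be the set of $x$ for which at least $d/8$ indices $j$ have $V_j$ light and $W_j\in Z$. Given all characters before the last $h$ of $W_j$, index $j$ has this property with probability at most $1/u$. A union bound over the sets of indices gives
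\begin{equation}\label{eq:escape}
\Pr_x[E_Z]\le2^du^{-d/8}\le u^{-d/16}.
\end{equation}
Let $x\notin E_Z$ be spread and let $|J|\ge d/2$. Remove from $J$ the indices that repeat an earlier context, then those with a heavy context, and then those with $W_j\in Z$. Each removal loses at most $d/8$ indices. So the windows indexed by $J$ include at least $d/8$ distinct strings outside $Z$.

\emph{Step 2: one set of blocks serves many strings $x$.}
By (\ref{eq:parameters}), the number $U$ of sets of at most $\delta d$ addresses satisfies
\begin{equation}\label{eq:sets}
U\le\left(\frac{eN\Gamma^c}{\delta d}\right)^{\delta d}\le\Gamma^{(c+4)\delta d}=u^{d/32}.
\end{equation}
A \emph{view} consists of a memory state, such a set $C$, and contents for the blocks in $C$. There are at most $2^{\Lambda/1000}\cdot U\cdot2^{bd}\le2^{3\Lambda/1000}$ views, since $\lg U\le bd$.

For a view, let $\mathcal X$ be the set of $x$ on which the procedure, started with this state and these contents, accesses exactly the blocks in $C$. The view alone determines $\mathcal X$ and the output $J(x)$ for each $x\in\mathcal X$. We say that $y$ \emph{fits} the view if its state and disk agree with the view and
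\[\Pr_x[\mathcal X]\ge\frac1{16U},\qquad\Pr_x[G_y\mid\mathcal X]\ge\frac18.\]
For fixed $y$, the $U$ views that agree with $y$ have disjoint sets $\mathcal X$, and these sets cover $G_y$. Those violating the first inequality have total probability at most $1/16$. Those violating the second contain a part of $G_y$ of probability at most $1/8$. So every $y$ with $\Pr_x[G_y]\ge1/4$ fits some view.

\emph{Step 3: very few strings $y$ fit a given view.}
Fix a view that some $y$ fits, and let $r=\lceil8\sigma^K/(u^2d)\rceil$. By (\ref{eq:parameters}) and Assumption~\ref{as:sizes}, $r=O(\Gamma^3)=o(\Lambda)$. Draw $x_1,\dots,x_r$ uniformly from $\mathcal X$, independently of each other and of $y$. Let $Z_t$ be the set of all windows $W_j(x_l)$ with $l\le t$ and $j\in J(x_l)$. These sets do not depend on $y$.

Suppose that $y$ fits the view. Call draw $t$ \emph{useful} if $x_t\in G_y$ and, in case $|Z_{t-1}|<\sigma^K/u^2$, also $x_t\notin E_{Z_{t-1}}$. Given the earlier draws, (\ref{eq:escape}) and (\ref{eq:sets}) show that it is useful with probability at least
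\[\frac18-16U\cdot u^{-d/16}\ge\frac1{16}.\]
If all $r$ draws are useful, then no string of $Z_r$ occurs in $y$, and $|Z_r|\ge\sigma^K/u^2$ by Step 1.

On the other hand, $y$ has at least $\lfloor N/(2K)\rfloor$ disjoint substrings of length $K$. A random $y$ therefore avoids a fixed set of at least $\sigma^K/u^2$ strings of length $K$ with probability at most
\[(1-u^{-2})^{\lfloor N/(2K)\rfloor}\le e^{-\Lambda/5}.\]
Comparing the two estimates gives $\Pr_y[y\text{ fits the view}]\cdot16^{-r}\le e^{-\Lambda/5}$.

Summing over all views, a random $y$ fits some view with probability at most $2^{3\Lambda/1000+4r}e^{-\Lambda/5}=o(1)$. By Step 2 this probability is at least $1/3$, a contradiction. \qed
\end{proof}

\subsection{Online construction and queries}

\begin{proof}[of Theorem~\ref{thm:lower}]
By (\ref{eq:parameters}), $h\le3\log_\sigma\Gamma$. Suppose that the algorithm makes at most $\eta N/h$ expected I/Os, where $\eta>0$ is a small constant to be chosen.

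We first bound the disk size. Stop the algorithm if it exceeds $N$ I/Os, which happens with probability at most $\eta$. Store the blocks it writes, with their addresses, in a chained hash table of $O(N)\le N\Gamma$ blocks, using a fully random hash function. This multiplies the expected number of I/Os by a constant and needs $O(b)$ more bits of memory. By Assumption~\ref{as:sizes}, the memory state has $O(M\lg N+b)=o(\Lambda)$ bits.

Let $D=K+dh+\Delta$. By (\ref{eq:parameters}), $K\le d$ and $\Delta\le d$, so $D\le3dh=o(N)$. The second half of $S$ contains at least $N/(4D)$ disjoint segments of length $D$. On one of them the algorithm makes $O(\eta D/h)=O(\eta d)$ expected I/Os. Let $x$ be this segment, and let $y$ be the text before it.

We obtain a scheme with $c=1$. Its state and disk are those of the algorithm just before it receives the first character of $x$. Its procedure runs the algorithm on $x$. Every window ends at least $\Delta$ characters before the end of $x$, so the output concerning it is due during this run. The set $J$ is chosen as follows.
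\begin{itemize}
\item[(R)] Take $j$ if the value $\ell_i$ emitted for the end of $W_j$ is less than $K$.
\item[(T)] Take $j$ if the suffix starting at $W_j$ was emitted as a new leaf whose parent has depth less than $K$.
\end{itemize}

Suppose that the output is correct. Then no window indexed by $J$ occurs in $y$. For (R) this is the definition of $\ell_i$. For (T), a suffix that has a leaf is not a prefix of a longer suffix. If $W_j$ occurred in $y$, the two suffixes would therefore branch at depth at least $K$.

Moreover, in both cases $J$ contains every $j$ for which $W_j$ occurs only once in $S$. A given window has a second occurrence with probability at most $N/\sigma^K\le1/100$. So more than half of the windows have one with probability at most $1/50$.

By Markov's inequality the run accesses more than $\delta d$ blocks with probability $O(\eta/\delta)$. The scheme thus succeeds with probability at least
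\[\frac23-\eta-\frac1{50}-O(\eta/\delta),\]
which exceeds $0.6$ for small $\eta$. Fixing the random bits in the best way contradicts Lemma~\ref{lem:scheme}. \qed
\end{proof}

The same lemma shows that the query bound of Theorem~\ref{thm:upper} is optimal for $B\ge\lg N$, in the following range of query lengths.

\begin{corollary}
Let $20\log_\sigma N\le m\le N/(\Gamma^{1+\varepsilon}\lg N)$. Under Assumptions~\ref{as:random} and~\ref{as:sizes}, every always correct index of $S$ with at most $N\Gamma^{O(1)}$ blocks needs $\Omega(m/\log_\sigma\Gamma)$ expected I/Os for the matching statistics of a uniformly random query of length $m$.
\end{corollary}

\begin{proof}
We have $10K\le m\le d$. Let $y=S$, and let $x$ be a concatenation of $\lceil(K+dh)/m\rceil\le3dh/m$ random queries. Answer each of them from the initial state of the index. At most $1.1dh/m$ boundaries between queries fall inside windows, and each is crossed by at most $2K/h$ windows. So fewer than $d/4$ windows cross a boundary. For every other window, the answers tell whether it occurs in $y$. More than $d/4$ windows occur in $y$ with probability at most $1/25$. An expected cost of $\eta m/h$ per query therefore gives a scheme that succeeds with probability at least $24/25-3\eta/\delta$. For small $\eta$ this contradicts Lemma~\ref{lem:scheme}. \qed
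\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

For $B\ge\lg N$ and under Assumptions~\ref{as:memory} and~\ref{as:sizes}, online suffix tree construction in the sense of (R) or (T) has randomized I/O complexity $\Theta(N/\log_\sigma(\sigma B))$. Ukkonen's algorithm attains it once its records are stored as in Section~\ref{sec:upper}.

The bound explains why algorithms that aim at the sorting bound give up incremental construction. For a constant alphabet, it persists for all delays up to $N/(B^{1+\varepsilon}\operatorname{polylog}N)$. The exponent of $B$ cannot be lowered below 1. With delay $N/B^{1-\varepsilon}$ one may rebuild the tree offline after every batch. This costs $O(B^{1-\varepsilon}Sort(N))=O(N\lg N/B^\varepsilon)$ I/Os, which is $o(N/\lg B)$ for $B\ge\lg^{2/\varepsilon}N$. So batching starts to pay at about the size where a scan of the whole text per batch becomes affordable. The lower bound also carries over to the PEM model \cite{PEM} used in \cite{JB}. One processor with memory $pM$ can simulate $p$ processors. Hence they need $\Omega(N/(p\log_\sigma\Gamma))$ parallel I/Os under the hypotheses of Theorem~\ref{thm:lower}, with $pM$ in place of $M$.

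The role of the input is different from its role for ERA. Random text is the easiest input for ERA, but online it is, up to a constant factor, the hardest. Long repeats, which make ERA quadratic, do not affect the bound of Theorem~\ref{thm:upper}.

Our upper bounds are amortized and hold in expectation. We have not tuned the constants or made experiments. It remains open whether a deterministic algorithm attains the same bound, and what the exact complexity is when $B$ is smaller than every fixed positive power of $\lg N$.

\end{document}
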